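\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,tcolorbox}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\1}{\mathbf 1}
\newcommand{\Rdist}{R^*_{T,\mathrm{dist}}}
\newcommand{\cD}{\mathcal D}
\newcommand{\cL}{\mathcal L}

\title{Exact Minimax Asymptotics for Online Evidence-Containment
Prediction under Distinct Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Predicting which nested text spans contain evidence, with no span checked
twice, is an instance of online isotonic regression on the $m\times m$ grid.
For $m\le T\le m^2$ distinct queries, Liu and Ding (2026) placed the minimax
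squared-loss regret between $m/4$ and $O(m\log m\,\log(1+T/m))$, with a
non-constructive upper bound. We determine the regret together with its leading
constant. Uniformly as $T/m\to\infty$, it equals
\[
(1+o(1))\,\pi m\Bigl(\frac{\alpha}{6}\log\frac Tm\Bigr)^{3/4},
\]
where $\alpha$ is the Otto--Palmieri--Wagner constant for curves in a Brownian
potential. A randomized polynomial-time learner attains this value, constant
included. At every horizon the order of the regret is
$\min\{T,\,m\log^{3/4}(e+T/m)\}$. The same asymptotics hold for the spans of an
$m$-token document, and we also find the sharp constant for absolute loss.
\end{abstract}

\section{Introduction}

A system that checks sentences, paragraphs and sections for evidence learns
about many regions from each check, because the regions are nested.
\citet{liu2026} model the resulting forecasting task as \textbf{Online
Evidence-Containment Prediction (OECP)}. They embed it in online isotonic
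regression on the grid $[m]^2$, where an adaptive adversary queries $T$
different points. Their main theorem and its corollary give, for
$m\le T\le m^2$,
\begin{equation}\label{eq:old}
m/4\ \le\ \Rdist([m]^2)\ \le\ Cm\bigl[1+\log(em)\log(1+T/m)\bigr].
\end{equation}
The two sides differ by up to $\log^2m$. The upper bound supplies no algorithm,
and the authors leave a constructive near-optimal learner as an open problem.

Neither side of \eqref{eq:old} is the true rate. The regret grows like
$m\log^{3/4}(T/m)$, and its leading constant can be identified. Each level set
of an isotonic function is bounded by a staircase. The curvature of the squared
loss makes it cheap to learn the shape of these staircases at scales above
$\sqrt{T/m}$. At smaller scales the comparator can bend them to fit label noise,
and this accounts for the whole leading term.

\paragraph{Contributions.}
\begin{itemize}
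\item \textbf{Exact asymptotics.} We prove
$\Rdist([m]^2)\sim\pi(\alpha/6)^{3/4}m\log^{3/4}(T/m)$ throughout
$m\ll T\le m^2$, and obtain the exact order for all $1\le T\le m^2$.
\item \textbf{An asymptotically minimax learner.} One polynomial-time algorithm
attains the order at every horizon and the constant as $T/m\to\infty$. It does
not know which points will be queried.
\item \textbf{Span families and absolute loss.} The result transfers to the
spans of a document with the same constant. Under absolute loss the order is
unchanged and the constant is larger by the factor $2^{11/4}/\pi$.
\end{itemize}

\section{Related Work}

\paragraph{Online prediction under order constraints.}
\citet{kkm2016} introduced online isotonic regression on a chain, using value
discretization and exponential weights computed by dynamic programming;
\citet{kkm2017} study random arrival order. The closest result to ours is
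\eqref{eq:old}, which rests on the sequential chaining of \citet{rs2014}. For
repeated queries, \citet{liu2026} report an $O(m^{2/3}T^{1/3})$ bound due to
Wang (2026). We use their formulation and their reduction from spans to the grid.

\paragraph{Threshold reductions and random playout.}
Squared loss is a mixture of threshold losses \citep{schervish1989}, and
averaging threshold classifiers into a probability is the probing reduction of
\citet{lz2005}. Predicting by filling in the unseen labels at random comes from
\citet{cb1997} and \citet{cbs2011}. We also use a variance bound for exponential
weights \citep[see][]{cms2007} and its efficient implementation over paths
\citep{tw2003}. Our learner combines these devices at two spatial scales. The
slack in the probing reduction pays for the variance terms at the coarse scale,
which is what preserves the leading constant.

\paragraph{Curves in planar noise.}
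The exponent $3/4$ is classical in up-right and minimax matching
\citep{shor1986,rt1988,ls1989}. \citet{opw2025} prove that a leading constant
exists for curves of bounded Dirichlet energy in a Brownian potential.
\citet{op2026} quantify the convergence, and \citet{cop2026} study the
isoperimetric counterpart. We need the analogue for monotone staircases in
Bernoulli noise. It serves here as a tool, and we derive it in full from the
theorem of \citet{opw2025}. The derivation follows two ideas of that literature:
coarse-graining, and replacing length by Dirichlet energy.

\section{Distinct-Query Prediction: Formulation and Theory}

\subsection{Sequential Prediction on a Partial Order}

Let $P$ be a finite poset and $\mathcal F^\uparrow(P)$ the set of
order-preserving maps $P\to[0,1]$. Grids carry the coordinatewise order, and
logarithms are natural.

\begin{tcolorbox}[title={Protocol 1: the distinct-query game of Liu and Ding}]
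The learner knows $P$ and $T\le|P|$. In round $t$ the adversary picks
$x_t\in P\setminus\{x_1,\dots,x_{t-1}\}$, the learner predicts $p_t\in[0,1]$,
and the adversary reveals $y_t\in[0,1]$. The regret is
\[
R_T=\sum_{t=1}^T(p_t-y_t)^2-\min_{f\in\mathcal F^\uparrow(P)}
\sum_{t=1}^T(f(x_t)-y_t)^2 .
\]
\end{tcolorbox}

\noindent
We write $\Rdist(P)$ for the infimum over learners of the supremum of $\E R_T$
over adaptive adversaries. Throughout, $m\ge2$ and $\tau=T/m$. The triangle
$D_m=\{(i,j)\in[m]^2:i+j\ge m+1\}$ is order-isomorphic to the spans of an
$m$-token document \citep[Proposition~1]{liu2026}.

\subsection{What Is the Exact Rate?}

Let $W_1,W_2,\dots$ be independent standard two-sided Brownian motions, and set
\begin{equation}\label{eq:alpha}
\alpha=\lim_{L\to\infty}\frac1{L\log L}\max_{v}\Bigl\{\sum_{x=1}^{L-1}W_x(v_x)
-\frac12\sum_{x=1}^L(v_x-v_{x-1})^2\Bigr\}.
\end{equation}
Here $v$ ranges over real vectors with $v_0=v_L=0$, and $L$ over powers of two.
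By \citet[Theorem~2]{opw2025}, the limit exists almost surely and is a
deterministic number in $(0,\infty)$. Put
\[
\gamma=4(\alpha/3)^{3/4},\qquad
\kappa=\frac\pi4\,2^{-3/4}\gamma=\pi(\alpha/6)^{3/4}.
\]

\begin{tcolorbox}[title={Main result: the exact distinct-query rate}]
\begin{theorem}[Exact asymptotics]\label{thm:main}
For every $\varepsilon>0$ there is $\tau_0$ such that, for
$P\in\{[m]^2,D_m\}$ and all $m,T$ with $\tau_0m\le T\le|P|$,
\[
(1-\varepsilon)\,\kappa\,m\log^{3/4}\frac Tm\ \le\ \Rdist(P)\ \le\
(1+\varepsilon)\,\kappa\,m\log^{3/4}\frac Tm .
\]
The upper bound is attained by a randomized learner that uses
$\mathrm{poly}(m)$ arithmetic operations per round. The lower bound holds even
if the query sequence is announced in advance.
\end{theorem}
\begin{corollary}[Exact order at every horizon]\label{cor:order}
With universal implied constants, for all $1\le T\le m^2$,
\[
\Rdist([m]^2)=\Theta\bigl(\min\{T,\ m\log^{3/4}(e+T/m)\}\bigr),
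\]
and a polynomial-time learner achieves this order.
\end{corollary}
\end{tcolorbox}

\noindent\textbf{Takeaway.}
When $T$ is a fixed multiple of $m$, the upper bound $O(m\log m)$ in
\eqref{eq:old} improves to $O(m)$. At $T=m^2$, the range from $m/4$ to
$O(m\log^2m)$ narrows to $(\kappa+o(1))m\log^{3/4}m$. Adaptive choice of the
queries gains the adversary nothing to first order.

\subsection{Where Does the Constant Come From?}

For weights $z$ on a rectangle $Q$, let $M_Q(z)=\max_U\sum_{x\in U}z_x$, where
$U$ ranges over the upper sets of $Q$, including $\varnothing$. For a centered
random variable $\xi$, let $G_\xi(a,b)$ be the mean of $M_{[a]\times[b]}$ when
the weights are independent copies of $\xi$, and let $G_\xi(s)=G_\xi(s,s)$. We
write $G$ when $\xi$ is standard normal and $G_u$ when
$\xi=\mathrm{Bernoulli}(u)-u$. For $k$ levels, define
\[
u_j=\frac{j-1/2}{k}\quad(1\le j\le k),\qquad
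\bar G_k(s)=\frac1k\sum_{j=1}^kG_{u_j}(s).
\]
This one static quantity bounds the regret from both sides.

\begin{theorem}[Finite-size bounds]\label{thm:finite}
Let $P\in\{[m]^2,D_m\}$ and $m\le T\le|P|$.
\begin{enumerate}
\item[(a)] With $k=\lceil\sqrt\tau\,\rceil$ and $s=\lceil k\log(k+1)\rceil$, the
learner of Section~\ref{sec:learner} runs in polynomial time and satisfies
\[
\E R_T\le(2m+s)\,\frac{\bar G_k(s)}s+28m .
\]
\item[(b)] For every integer $k$ with $1\le k\le\sqrt\tau$, a fixed query
sequence gives
\[
\Rdist(P)\ge(2m-4k^2)\,\frac{\bar G_k(k)}k-\frac m4 .
\]
\end{enumerate}
\end{theorem}

\begin{proposition}[Staircases in noise]\label{prop:stair}
As $s\to\infty$, $G(s)\sim\gamma s\log^{3/4}s$, and
$G_u(s)\sim\gamma\sqrt{u(1-u)}\,s\log^{3/4}s$ for each $u\in(0,1)$. As
$\min(k,s)\to\infty$, $\bar G_k(s)\sim\frac\pi8\gamma s\log^{3/4}s$.
\end{proposition}

\noindent\textbf{Takeaway.}
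The constant $\kappa$ has three factors. The gain of one staircase in
unit-variance noise gives $\gamma$. Averaging over levels gives
$2\int_0^1\sqrt{u(1-u)}\,du=\pi/4$. Counting only the scales below $\sqrt\tau$
gives $2^{-3/4}$.

\subsection{What Follows for Span Families?}

The effective scale of a span family $\mathcal C$ is the larger of its number of
distinct left endpoints and its number of distinct right endpoints.

\begin{corollary}[Span families]\label{cor:spans}
For every family $\mathcal C$ of effective scale $K\ge2$ and every
$T\le|\mathcal C|$, a polynomial-time learner has expected regret
$O(\min\{T,K\log^{3/4}(e+T/K)\})$. As $T/K\to\infty$, its expected regret is at
most $(\kappa+o(1))K\log^{3/4}(T/K)$. On the family of all spans of a $K$-token
document, no learner achieves a smaller constant.
\end{corollary}

\subsection{What Does Curvature Buy?}

\begin{theorem}[Absolute loss]\label{thm:abs}
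Replace the squared loss in Protocol~1 by the absolute loss. Uniformly as
$T/m\to\infty$ with $T\le m^2$, the minimax regret on $[m]^2$ is
$(\gamma+o(1))\,m\log^{3/4}(T/m)$, and a randomized polynomial-time learner
attains it.
\end{theorem}

\noindent\textbf{Takeaway.}
Under distinct queries, curvature affects the constant and leaves the order
unchanged. Without it, all scales up to $\tau$ contribute, and the adversary can
use fair labels everywhere.

\section{An Asymptotically Minimax Learner}\label{sec:learner}

The learner has parameters $k,s\ge1$ and $\eta\in(0,1]$. For each level
$u\in\{u_1,\dots,u_k\}$ it runs a \emph{level forecaster}. This forecaster
outputs $q_t\in[0,1]$ and earns $z_tq_t$, where $z_t=y_t-u$. It competes with
the indicators of upper sets. We describe it for one fixed $u$.

\paragraph{Skeletons.}
Identify the grid point $(i,j)$ with the cell $[i-1,i]\times[j-1,j]$. An upper
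set consists of the cells above a lattice path from $(0,m)$ to $(m,0)$ with $2m$
right or down steps. Its \emph{skeleton} lists the vertices reached after
$0,s,2s,\dots$ steps, followed by the endpoint. A skeleton has
$n_s=\lceil2m/s\rceil$ edges, and there are at most $(s+1)^{n_s}$ skeletons.

An edge from $(i,j)$ to $(i+a,j-b)$ has $a+b\le s$. It \emph{owns} the columns
$i+1,\dots,i+a$ and spans the possibly empty \emph{box}
$\{i+1,\dots,i+a\}\times\{j-b+1,\dots,j\}$. Each column is owned by exactly one
edge of a skeleton. In an owned column, rows above $j$ belong to every upper set
with that skeleton, and rows at most $j-b$ belong to none. So the skeleton
determines membership outside its boxes.

\paragraph{Box forecasts.}
Suppose $x_t$ lies in a box $Q$. Give each earlier query $x_i\in Q$ the weight
$z_i$, give $x_t$ the weight $z$, and give the other points of $Q$ independent
$\mathrm{Bernoulli}(u)-u$ weights. Let $\psi_t^Q(z)$ be the mean of $M_Q$ under
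these weights, and set
\[
q_t^Q=\psi_t^Q(1-u)-\psi_t^Q(-u).
\]
The learner uses an estimate $\hat q_t^Q$. It averages the difference of the two
maxima over $n_0=\lceil2\tau^2\log(2m^4)\rceil$ fresh draws of the random
weights, using the same draw in both maxima. Each such difference lies in
$[0,1]$.

\paragraph{Mixing skeletons.}
A skeleton $\sigma$ predicts $q_t^\sigma=\hat q_t^Q$ if $x_t$ lies in one of its
boxes $Q$. Otherwise it predicts the membership bit that it determines. The
level forecaster outputs
\begin{equation}\label{eq:hedge}
q_t=\sum_\sigma w_t(\sigma)q_t^\sigma,\qquad
w_t(\sigma)\propto\exp\Bigl(\eta\sum_{i<t}z_iq_i^\sigma\Bigr).
\end{equation}

\begin{tcolorbox}[title={Algorithm 1: the skeleton learner}]
If $T<m$, always predict $1/2$. Otherwise set $k=\lceil\sqrt\tau\,\rceil$,
$\eta=1/k$ and $s=\lceil k\log(k+1)\rceil$. In round $t$:
\begin{enumerate}
\item For each $j\le k$, compute the forecast $q_{j,t}$ of level $u_j$ by
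\eqref{eq:hedge}.
\item Predict $p_t=\frac1k\sum_jq_{j,t}$.
\item Observe $y_t$ and pass $y_t-u_j$ to level $u_j$.
\end{enumerate}
\end{tcolorbox}

\section{Conclusion}

The distinct-query minimax regret on the grid is asymptotic to
$\pi m(\frac\alpha6\log\frac Tm)^{3/4}$, and an efficient learner achieves it.
Locating the level sets at a coarse scale costs $O(m)$. The leading term is the
gain that the comparator obtains by fitting noise along them.

\section*{Limitations}

The constant $\alpha$ is defined by a limit, and we know no closed form for it.
We give no convergence rate in Theorem~\ref{thm:main}. The learner needs the
horizon, and we have not evaluated it empirically. Like the main theorem of
\citet{liu2026}, our results concern arbitrary labels in $[0,1]$, and the lower
bound uses noisy labels. With an exact binary verifier there are at most $4^m$
labelings, so the halving algorithm already has loss $O(m)$.

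\begin{thebibliography}{99}\small
\bibitem[Boucheron et~al.(2013)]{blm2013}
S.~Boucheron, G.~Lugosi, and P.~Massart. \emph{Concentration Inequalities}.
Oxford University Press, 2013.
\bibitem[Cesa-Bianchi et~al.(1997)]{cb1997}
N.~Cesa-Bianchi, Y.~Freund, D.~Haussler, D.~Helmbold, R.~Schapire, and
M.~Warmuth. How to use expert advice. \emph{J.~ACM}, 44, 1997.
\bibitem[Cesa-Bianchi et~al.(2007)]{cms2007}
N.~Cesa-Bianchi, Y.~Mansour, and G.~Stoltz. Improved second-order bounds for
prediction with expert advice. \emph{Machine Learning}, 66, 2007.
\bibitem[Cesa-Bianchi and Shamir(2011)]{cbs2011}
N.~Cesa-Bianchi and O.~Shamir. Efficient online learning via randomized
rounding. \emph{NeurIPS}, 2011.
\bibitem[Cheng et~al.(2026)]{cop2026}
X.~Cheng, F.~Otto, and M.~Palmieri. Asymptotics of a planar isoperimetric
problem with a white-noise volume term. arXiv:2609.08726, 2026.
\bibitem[Kot{\l}owski et~al.(2016)]{kkm2016}
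W.~Kot{\l}owski, W.~Koolen, and A.~Malek. Online isotonic regression.
\emph{COLT}, 2016.
\bibitem[Kot{\l}owski et~al.(2017)]{kkm2017}
W.~Kot{\l}owski, W.~Koolen, and A.~Malek. Random permutation online isotonic
regression. \emph{NeurIPS}, 2017.
\bibitem[Langford and Zadrozny(2005)]{lz2005}
J.~Langford and B.~Zadrozny. Estimating class membership probabilities using
classifier learners. \emph{AISTATS}, 2005.
\bibitem[Leighton and Shor(1989)]{ls1989}
T.~Leighton and P.~Shor. Tight bounds for minimax grid matching with
applications to the average case analysis of algorithms. \emph{Combinatorica},
9, 1989.
\bibitem[Liu and Ding(2026)]{liu2026}
X.~Liu and H.~Ding. Online evidence-containment prediction over text spans under
distinct queries. arXiv:2610.41384, 2026.
\bibitem[Otto and Palmieri(2026)]{op2026}
F.~Otto and M.~Palmieri. Quantitative homogenization of the maximal action of
curves in a Brownian potential. arXiv:2604.27519, 2026.
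\bibitem[Otto et~al.(2025)]{opw2025}
F.~Otto, M.~Palmieri, and C.~Wagner. On minimizing curves in a Brownian
potential. arXiv:2503.12471, 2025.
\bibitem[Petrov(1975)]{petrov1975}
V.~Petrov. \emph{Sums of Independent Random Variables}. Springer, 1975.
\bibitem[Rakhlin and Sridharan(2014)]{rs2014}
A.~Rakhlin and K.~Sridharan. Online non-parametric regression. \emph{COLT}, 2014.
\bibitem[Rhee and Talagrand(1988)]{rt1988}
W.~Rhee and M.~Talagrand. Exact bounds for the stochastic upward matching
problem. \emph{Trans.\ Amer.\ Math.\ Soc.}, 307, 1988.
\bibitem[Schervish(1989)]{schervish1989}
M.~Schervish. A general method for comparing probability assessors.
\emph{Ann.\ Statist.}, 17, 1989.
\bibitem[Shor(1986)]{shor1986}
P.~Shor. The average-case analysis of some on-line algorithms for bin packing.
\emph{Combinatorica}, 6, 1986.
\bibitem[Takimoto and Warmuth(2003)]{tw2003}
E.~Takimoto and M.~Warmuth. Path kernels and multiplicative updates.
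\emph{JMLR}, 4, 2003.
\end{thebibliography}

\appendix

\section{Notation}

\begin{center}\small
\begin{tabular}{@{}ll@{}}
\toprule
Symbol & Meaning\\
\midrule
$m$, $T$, $\tau$ & Grid side, horizon, and their ratio $T/m$.\\
$\alpha$, $\gamma$, $\kappa$ & The limit \eqref{eq:alpha}, $4(\alpha/3)^{3/4}$,
and $\pi(\alpha/6)^{3/4}$.\\
$M_Q$ & Largest total weight of an upper set of $Q$.\\
$G$, $G_u$, $\bar G_k$ & Its mean for Gaussian and centered Bernoulli weights;
the average over levels.\\
$k$, $u_j$, $\eta$ & Number of levels, their midpoints, and the learning rate.\\
$s$, $n_s$ & Skeleton spacing and number of edges in a skeleton.\\
$\cD_n$, $\cL_n$ & Curves with at most $n$ pieces and bounded energy or bounded
slope (Part II).\\
$B(n)$, $S(n)$ & Expected maxima of white noise over $\cD_n$ and $\cL_n$
(Part II).\\
$C$ & A universal constant that may change from line to line.\\
\bottomrule
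\end{tabular}
\end{center}

\section{Complete Proofs}

\begin{center}\small
\begin{tabular}{@{}lll@{}}
\toprule
Claim & Proof & Key ingredients\\
\midrule
Theorem~\ref{thm:finite}(a) & \ref{app:level}--\ref{app:upper} &
Random playout; skeletons; averaging over levels\\
Theorem~\ref{thm:finite}(b) & \ref{app:lower} & Layers of incomparable blocks\\
Theorems~\ref{thm:main}, \ref{thm:abs}; corollaries & \ref{app:main} &
The above and Proposition~\ref{prop:stair}\\
Proposition~\ref{prop:stair} & \ref{app:stair} &
Two-scale recursion; Gaussian coupling\\
\bottomrule
\end{tabular}
\end{center}

\subsection{Part I: The Prediction Game}

\paragraph{Proof architecture.}
We bound the regret of one level forecaster, keeping a variance term. Averaging
over levels absorbs that term at a cost of $2\eta^2$ per round. The lower bound
uses blocks of nearly the same size as the learner's boxes.
Theorem~\ref{thm:finite} does not depend on Part~II.

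\subsubsection{Elementary properties of the maximum}

The function $M_Q$ is nonnegative, convex and positively homogeneous, hence
subadditive. It is nondecreasing and $1$-Lipschitz in each coordinate.

\begin{lemma}[Comparisons]\label{lem:basic}
Let $\xi$ be centered, $u\in(0,1)$ and $c>0$.
\begin{enumerate}
\item[(i)] $G_\xi(s)$ is nondecreasing in $s$, and $2G_\xi(a,b)\le G_\xi(a+b)$.
\item[(ii)] If $\xi\in[-cu,c(1-u)]$, then $G_\xi(s)\le cG_u(s)$.
\item[(iii)] If $|\xi|\le c$, then $G_\xi(s)\le2cG(s)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) An upper set of the top-right $s\times s$ corner of a larger square is an
upper set of that square. This gives monotonicity. In $[a+b]^2$, let
$I=\{1,\dots,a\}$ and $J=\{a+1,\dots,a+b\}$. The union of $J\times J$, an upper
set of $I\times J$ and an upper set of $J\times I$ is an upper set. The first
part has mean weight zero, and $G_\xi(b,a)=G_\xi(a,b)$.

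(ii) A convex function on $[-cu,c(1-u)]$ lies below its chord. So its mean under
a centered law is at most its mean under the centered law on the two endpoints.
Apply this to one coordinate at a time.

(iii) By (ii), $G_\xi(s)\le2cG_{1/2}(s)$. Conditioning on the signs of Gaussian
weights and using Jensen's inequality gives
$G(s)\ge2\sqrt{2/\pi}\,G_{1/2}(s)\ge G_{1/2}(s)$.
\end{proof}

\subsubsection{The regret of one level}\label{app:level}

Fix $u\in(0,1)$ and put $z_t=y_t-u$. The next two lemmas hold for every realized
sequence of distinct queries and labels.

\begin{lemma}[Box forecasts]\label{lem:box}
For every $a\times b$ box $Q$ and every upper set $V$ of $Q$,
\[
\sum_{t:\,x_t\in Q}z_t\bigl(\1_V(x_t)-q_t^Q\bigr)\le G_u(a,b).
\]
\end{lemma}

\begin{proof}
Let $\Phi_t$ be the mean of $M_Q$ when the points queried in rounds $i\le t$
have their weights $z_i$ and the other points have independent
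$\mathrm{Bernoulli}(u)-u$ weights. Then $\Phi_0=G_u(a,b)$. Evaluating the
maximum at $V$ gives $\Phi_T\ge\sum_{t:x_t\in Q}z_t\1_V(x_t)$.

If $x_t\notin Q$, then $\Phi_t=\Phi_{t-1}$. If $x_t\in Q$, then $x_t$ has not
been queried before, so
\[
\Phi_{t-1}=u\,\psi_t^Q(1-u)+(1-u)\,\psi_t^Q(-u).
\]
The chord of the convex function $\psi_t^Q$ over $[-u,1-u]$ is therefore
$z\mapsto\Phi_{t-1}+q_t^Qz$. Hence
$\Phi_t=\psi_t^Q(z_t)\le\Phi_{t-1}+q_t^Qz_t$. Sum over $t$.
\end{proof}

Define
\[
H(u)=\max_{U}\sum_{t=1}^T(y_t-u)\1_U(x_t),\qquad
\delta_t=\max_{Q\ni x_t}|\hat q_t^Q-q_t^Q|,
\]
where $U$ ranges over upper sets of $[m]^2$, and $\delta_t=0$ if no box contains
$x_t$. There are at most $m^4$ nonempty boxes. Conditionally on the past and on
$x_t$, Hoeffding's lemma and the sub-Gaussian maximal inequality bound the mean
of $\delta_t$ by $\sqrt{\log(2m^4)/(2n_0)}\le1/(2\tau)$. Thus
\begin{equation}\label{eq:sampling}
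\E\sum_{t=1}^T\delta_t\le m/2 .
\end{equation}

\begin{lemma}[Level forecasts]\label{lem:level}
For every $s\ge1$ and $\eta\in(0,1]$,
\[
H(u)-\sum_{t=1}^T\bigl[z_tq_t+\eta q_t(1-q_t)\bigr]\le
\frac{n_s}2G_u(s)+\frac{n_s\log(s+1)}\eta+\sum_{t=1}^T\delta_t .
\]
\end{lemma}

\begin{proof}
Let $U$ attain $H(u)$ and let $\sigma$ be its skeleton. Outside the boxes of
$\sigma$ we have $q_t^\sigma=\1_U(x_t)$. These boxes are disjoint, and $U$ meets
each of them in an upper set of the box. Their sides satisfy $a+b\le s$, so
Lemmas~\ref{lem:box} and~\ref{lem:basic}(i) give
\[
H(u)\le\sum_tz_tq_t^\sigma+\frac{n_s}2G_u(s)+\sum_t\delta_t .
\]
Telescoping the normalizing sums in \eqref{eq:hedge} gives
\[
\eta\sum_tz_tq_t^\sigma\le n_s\log(s+1)
+\sum_t\log\sum_{\sigma'}w_t(\sigma')e^{\eta z_tq_t^{\sigma'}} .
\]
Under $w_t$, the variable $q_t^{\sigma'}\in[0,1]$ has mean $q_t$, so its
variance is at most $q_t(1-q_t)$. Apply $e^x\le1+x+x^2$, valid for $|x|\le1$, to
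$x=\eta z_t(q_t^{\sigma'}-q_t)$. The $t$-th logarithm is then at most
$\eta z_tq_t+\eta^2q_t(1-q_t)$. Combine the two displays.
\end{proof}

\subsubsection{Averaging over levels}

The first lemma does not require the level forecasts to be monotone in $j$.

\begin{lemma}[Averaging absorbs the variance]\label{lem:avg}
Let $q_1,\dots,q_k,y\in[0,1]$, $p=\frac1k\sum_jq_j$ and $\eta>0$. Then
\[
(p-y)^2-y^2\le2\eta^2-\frac2k\sum_{j=1}^k
\bigl[(y-u_j)q_j+\eta q_j(1-q_j)\bigr].
\]
\end{lemma}

\begin{proof}
Let $q(u)=q_j$ on $((j-1)/k,j/k]$ and $d(u)=q(u)-\1\{u\le p\}$. Then
$\int_0^1d=0$, $d(u)(u-p)\ge0$, and $q(1-q)\le|d|\le1$. Therefore
\begin{align*}
\frac1k\sum_j(u_j-y)q_j-\frac{(p-y)^2-y^2}2
&=\int_0^1d(u)(u-y)\,du=\int_0^1|d(u)|\,|u-p|\,du\\
&\ge\eta\int_0^1|d(u)|\,du-\int_0^1(\eta-|u-p|)_+\,du\\
&\ge\frac\eta k\sum_jq_j(1-q_j)-\eta^2 .\qedhere
\end{align*}
\end{proof}

\begin{lemma}[Comparator decomposition]\label{lem:comp}
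Every $f\in\mathcal F^\uparrow([m]^2)$ satisfies
\[
\sum_{t=1}^T\bigl[y_t^2-(f(x_t)-y_t)^2\bigr]\le
\frac2k\sum_{j=1}^kH(u_j)+\frac T{4k^2}.
\]
\end{lemma}

\begin{proof}
The left side equals $2\int_0^1\sum_t(y_t-u)\1\{f(x_t)\ge u\}\,du$, which is at
most $2\int_0^1H$. The function $H$ is convex with slopes in $[-T,0]$. Let
$\Delta_j$ be the increase of its slope over $((j-1)/k,j/k)$, so that
$\sum_j\Delta_j\le T$. For $0\le v\le1/(2k)$ we have
$H(u_j+v)+H(u_j-v)\le2H(u_j)+v\Delta_j$. Integrating in $v$ and summing in $j$
gives $\int_0^1H\le\frac1k\sum_jH(u_j)+T/(8k^2)$.
\end{proof}

\subsubsection{Complete proof of the upper bound}\label{app:upper}

\begin{proof}[Proof of Theorem~\ref{thm:finite}(a)]
An isotonic function $f$ on a subset of $[m]^2$ extends to the grid by
\begin{equation}\label{eq:extend}
x\mapsto\max\bigl(\{f(x'):x'\preceq x\}\cup\{0\}\bigr).
\end{equation}
So it suffices to treat $P=[m]^2$.

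\emph{Step 1. Regret.}
Sum Lemma~\ref{lem:avg} over the rounds and add Lemma~\ref{lem:comp}. Then apply
Lemma~\ref{lem:level} and \eqref{eq:sampling} at each level. This gives
\[
\E R_T\le n_s\bar G_k(s)+\frac{2n_s\log(s+1)}\eta+2T\eta^2+\frac T{4k^2}+m .
\]

\emph{Step 2. Parameters.}
We have $s\le k^2\le4\tau\le4m$. Hence $n_s\le(2m+s)/s\le6m/s$ and
$\log(s+1)\le2\log(k+1)$. Since $\eta=1/k$ and $s\ge k\log(k+1)$, the second
term is at most $24m$. Since $T/k^2\le m$, the last three terms sum to less than
$4m$.

\emph{Step 3. Running time.}
Skeletons are the source-to-sink paths of a layered graph with at most
$n_s(m+1)(s+1)=O(m^2)$ edges. In round $t$, assign to each edge that owns the
column of $x_t$ its prediction, namely $0$, $1$ or $\hat q_t^Q$. Assign zero to
the other edges. Then $q_t^\sigma$ is the sum of these values along $\sigma$.
So $w_t(\sigma)$ is proportional to a product of edge weights, and one forward
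and one backward pass give all edge marginals, and hence $q_t$. Each $M_Q$ is a
longest-path problem that takes $O(s^2)$ operations. A round therefore takes
$O(km^2n_0s^2)=\mathrm{poly}(m)$ operations, counting an exponential or a
Bernoulli draw as one operation.
\end{proof}

\subsubsection{Complete proof of the lower bound}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:finite}(b)]
\emph{Step 1. Queries and labels.}
Let $n=\lfloor m/k\rfloor$; since $k^2\le\tau\le m$, we have $n\ge k$. Divide
the top-right $nk\times nk$ square of the grid into $k\times k$ blocks, indexed
by $(i,i')\in[n]^2$. For $1\le j\le k$, \emph{layer} $j$ consists of the $n-j$
blocks with $i+i'=n+1+j$. A point in a layer has coordinate sum at least
$2(m-nk)+nk+2>m$, so it belongs to $D_m$. The layers contain at most $kn\le m$
blocks, hence at most $mk^2\le T$ points.

Query these points in a fixed order. In layer $j$ use independent labels
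$y_x\sim\mathrm{Bernoulli}(u_j)$, and write $\xi_x=y_x-u_j$. Every learner,
randomized or not, has expected loss at least $\E\xi_x^2$ at $x$.

\emph{Step 2. Comparator.}
In a block $Q$ of layer $j$, choose an upper set $V_Q$ attaining $M_Q(\xi)$, and
put
\[
f=u_j-\frac1{2k}+\frac1k\1_{V_Q}\ \in\ \Bigl\{\frac{j-1}k,\frac jk\Bigr\}.
\]
If $x\preceq x'$ lie in different blocks, then $x'$ is in a strictly higher
layer. So $f$ is isotonic on the union of the layers. Extend it by
\eqref{eq:extend}. In the remaining rounds, query a fixed list of unused points
and label them by $f$. These rounds cost $f$ nothing.

\emph{Step 3. Regret.}
The loss of $f$ on $Q$ is
\[
\sum_{x\in Q}\xi_x^2+\frac1k\sum_{x\in Q}\xi_x-\frac2kM_Q(\xi)+\frac14 .
\]
Consequently
\[
\E R_T\ge\sum_{j=1}^k(n-j)\Bigl[\frac2kG_{u_j}(k)-\frac14\Bigr]
\ge2(n-k)\bar G_k(k)-\frac m4 .
\]
Finally, $n-k\ge(m-2k^2)/k$. For each learner, some realization of the labels
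gives at least this average regret.
\end{proof}

\subsubsection{The main theorem and its consequences}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\tau\to\infty$, and recall that $\tau\le m$. In
Theorem~\ref{thm:finite}(a), $s/m\le s/\tau\to0$ and
$\log s\sim\frac12\log\tau$. In Theorem~\ref{thm:finite}(b), take
$k=\lfloor\sqrt\tau/\log\tau\rfloor$. Then $k^2/m\le\log^{-2}\tau\to0$ and
$\log k\sim\frac12\log\tau$. By Proposition~\ref{prop:stair}, both bounds equal
\[
(1+o(1))\,2m\cdot\frac\pi8\gamma\Bigl(\frac12\log\tau\Bigr)^{3/4}
=(\kappa+o(1))\,m\log^{3/4}\tau .
\]
Every relative error is bounded by a function of $\tau$ alone, which gives the
uniformity.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:order}]
Fair binary labels on $\min(T,m)$ points of the central antichain force regret
$\min(T,m)/4$, as in \citet{liu2026}; any remaining rounds are filled using
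\eqref{eq:extend}. Predicting $1/2$ gives regret at most $T/4$. This settles
$T\le m$. For $T\ge m$, Lemma~\ref{lem:basic}(iii) and
Proposition~\ref{prop:stair} give $\bar G_k(s)\le Cs\log^{3/4}(2s)$ for all $k$
and $s$. Since $s\le4\tau\le4m$, Theorem~\ref{thm:finite}(a) gives
$\E R_T\le Cm\log^{3/4}(e+\tau)$, which is also $O(T)$. The lower bound follows
from Theorem~\ref{thm:main} for large $\tau$, and from the bound $m/4$
otherwise.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:spans}]
Ranking the left endpoints downward and the right endpoints upward is an order
embedding of $\mathcal C$ into $[K]^2$ \citep[Theorem~2]{liu2026}. Comparators
extend by \eqref{eq:extend}, so Algorithm~1 on $[K]^2$ keeps its guarantees. The
spans of a $K$-token document have effective scale $K$ and form a copy of $D_K$,
to which Theorem~\ref{thm:main} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:abs}]
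For large $\tau$, take $s=\lceil\tau\log^{-1/4}\tau\rceil$ and
$\eta=\tau^{-1}\log^{5/8}\tau$. Then $s\le\tau$, $s/m\to0$ and
$\log s\sim\log\tau$.

\emph{Upper bound.}
Run the single level $u=1/2$, predict $p_t=q_t$, and give the forecaster the
label $\1\{y_t>p_t\}$ in place of $y_t$. Thus $z_t=\pm1/2$, and convexity gives
$|p_t-y_t|-|f(x_t)-y_t|\le2z_t(f(x_t)-q_t)$. An isotonic $f$ is an average of
indicators of upper sets. So Lemma~\ref{lem:level} and \eqref{eq:sampling} bound
the expected regret by
\[
n_sG_{1/2}(s)+\frac{2n_s\log(s+1)}\eta+\frac{\eta T}2+m
=(\gamma+o(1))\,m\log^{3/4}\tau+O(m\log^{5/8}\tau).
\]

\emph{Lower bound.}
Take $\lfloor m/s\rfloor$ mutually incomparable $s\times s$ blocks along the
antidiagonal. They contain at most $ms\le T$ points. With fair binary labels,
the learner's expected loss is $s^2/2$ per block. The best indicator of an upper
set of a block has expected loss $s^2/2-2G_{1/2}(s)$. Fill the remaining rounds
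as in Section~\ref{app:lower}. The expected regret is at least
$2\lfloor m/s\rfloor G_{1/2}(s)\sim\gamma m\log^{3/4}\tau$.
\end{proof}

\subsection{Part II: Staircases in Noise}\label{app:stair}

\paragraph{Proof architecture.}
We pass from curves of bounded energy to curves of bounded slope, then to
lattice paths, and finally to Bernoulli weights. We use Gaussian concentration,
Dudley's entropy bound and the bounded-differences inequality \citep{blm2013},
together with two further imported facts.

\emph{Fact 1} \citep[Theorem~2, Eq.~(33)]{opw2025}. In the notation of
\eqref{eq:alpha}, as $L\to\infty$ through powers of two,
\[
\frac1{L\log^{3/4}L}\,\E\max\Bigl\{\sum_{x=1}^{L-1}W_x(v_x):\
\frac12\sum_{x=1}^L(v_x-v_{x-1})^2\le L\Bigr\}\longrightarrow
4(\alpha/3)^{3/4}=\gamma .
\]
The cited theorem gives convergence in an Orlicz norm, which implies this
convergence of means.

\emph{Fact 2} (Cram\'er's theorem; \citealp[Chapter~VIII]{petrov1975}). Let
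$\zeta$ be the standardized sum of $N$ independent copies of a fixed bounded
nondegenerate variable, and let $Y$ be standard normal. If $x_N=o(N^{1/6})$,
then $\Pr(\pm\zeta>x)/\Pr(Y>x)\to1$ uniformly for $0\le x\le x_N$.

\subsubsection{White noise on polygons}

Let $W$ be white noise on $\mathbb R^2$. For $p,p'\in[-12,12]^2$, let $w(p,p')$
be the integral against $W$ of the clockwise winding number of the quadrilateral
$(p_1,0),p,p',(p'_1,0)$. This is the signed noise under the segment from $p$ to
$p'$. Moving $p$ and $p'$ by at most $\delta$ changes the winding number on a
set of area $O(\delta)$, so the increment of $w$ has variance $O(\delta)$. By
Dudley's bound, $w$ has a continuous version whose modulus of continuity
$\omega$ satisfies
\begin{equation}\label{eq:modulus}
\E\,\omega(\delta)\le C\delta^{1/3},\qquad \E\sup|w|\le C .
\end{equation}
By continuity, almost surely $w$ is antisymmetric, vanishes on vertical segments
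and is additive under subdivision, for all segments simultaneously.

For a closed polygon $\Gamma$, let $W(\Gamma)$ be the sum of $w$ over its edges.
It is the integral of the winding number of $\Gamma$ against $W$. For a
piecewise linear function $h$, possibly with jumps, let $W(h)$ be the sum of $w$
over its pieces, each taken from left to right. Its variance is $\|h\|_1$.

Let $\cD_n$ be the set of continuous functions $h$ on $[0,1]$ with at most $n$
linear pieces, $h(0)=h(1)=0$ and $\int h'^2\le1$. The breakpoints are arbitrary.
Let $\cL_n=\{h\in\cD_n:|h'|\le1\}$, and put
\[
B(n)=\E\sup_{h\in\cD_n}W(h),\qquad S(n)=\E\sup_{h\in\cL_n}W(h),\qquad
\ell_n=2^{-1/2}\gamma\log^{3/4}n .
\]
Both $B$ and $S$ are nondecreasing, and $0\le S\le B$. For $g\in\cD_n$, let
$\Gamma_g$ be the graph of $g$ closed by its chord. Let $\Theta$ be the set of
affine maps of the plane whose six coefficients lie in $[-4,4]$.

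\begin{lemma}[Uniform concentration]\label{lem:unif}
Let $\varnothing\ne\mathcal K\subseteq\cD_n$, $\mu=\E\sup_{\mathcal K}W$ and
$N\ge\max(n,2)$. Put $X(\theta)=\sup_{g\in\mathcal K}W(\theta\Gamma_g)$. There
is a random variable $Z\ge0$ with $\E Z\le C\sqrt{\log N}$ such that, almost
surely,
\[
\bigl|X(\theta)-|\det\theta|^{1/2}\mu\bigr|\le
Z\bigl(|\det\theta|^{1/2}+N^{-1}\bigr)\qquad\text{for all }\theta\in\Theta .
\]
\end{lemma}

\begin{proof}
For fixed $\theta$, the scaling of white noise shows that $X(\theta)$ has the
law of $|\det\theta|^{1/2}\sup_{\mathcal K}W$. Each $W(g)$ has variance at most
one. By Gaussian concentration, $X(\theta)-|\det\theta|^{1/2}\mu$ is
sub-Gaussian with variance proxy $|\det\theta|$.

Take an $N^{-6}$-net of $\Theta$ with $O(N^{36})$ points. Let $Z_0$ be the least
value of $Z$ for which the claim holds on the net. The sub-Gaussian maximal
inequality gives $\E Z_0\le C\sqrt{\log N}$. Moving $\theta$ to the nearest net
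point changes $X(\theta)$ by at most $(n+1)\omega(CN^{-6})$, and changes
$|\det\theta|^{1/2}$ by at most $CN^{-3}$. Also $0\le\mu\le Cn$ by
\eqref{eq:modulus}. So $Z=C(Z_0+1+N^2\omega(CN^{-6}))$ satisfies the inequality,
and \eqref{eq:modulus} bounds its mean.
\end{proof}

\begin{lemma}[Nearby curves]\label{lem:near}
For $N\ge2$ there is $Z\ge0$ with $\E Z\le C\sqrt{\log N}$ such that
\[
|W(g)-W(h)|\le Z\bigl(1+\sqrt{N\|g-h\|_1}\,\bigr)
\]
for all piecewise linear $g,h:[0,1]\to[-1,1]$ with at most $N$ pieces each.
Jumps are allowed.
\end{lemma}

\begin{proof}
Cut the region between the graphs at all breakpoints and crossings, and split
each trapezoid along a diagonal. Then $W(g)-W(h)$ is a signed sum of the noises
of at most $8N$ triangles, whose total area is $\|g-h\|_1$. Let
$\Lambda(t)=\min(t,1-t)$. A triangle of area $a$ in $[-1,1]^2$ equals
$\theta\Gamma_\Lambda$ for some $\theta\in\Theta$ with $|\det\theta|=4a$.
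Lemma~\ref{lem:unif} with $\mathcal K=\{\Lambda\}$ and $\mu=0$ bounds the
absolute value of its noise by $Z(2\sqrt a+N^{-1})$. Sum by Cauchy--Schwarz and
multiply $Z$ by a constant.
\end{proof}

\begin{lemma}[Discrete and continuous problems]\label{lem:discrete}
We have $B(n)\sim2^{1/4}\ell_n$ and
$G(s)=\sqrt2\,s\,S(2s)+O(s\sqrt{\log(2s)})$.
\end{lemma}

\begin{proof}
\emph{Bounded energy.}
Let $L$ be a power of two. For $h\in\cD_L$ put
$\bar h(t)=h(\lfloor Lt\rfloor/L)$. Then
$\|h-\bar h\|_1\le L^{-1}\int|h'|\le L^{-1}$, so Lemma~\ref{lem:near} gives
$B(L)=\E\sup_hW(\bar h)+O(\sqrt{\log L})$.

The vectors $v_x=Lh(x/L)$ are exactly those with $v_0=v_L=0$ and
$\sum_x(v_x-v_{x-1})^2\le L$. One inclusion is Cauchy--Schwarz, and the other is
linear interpolation. As a process in $v$, $W(\bar h)$ has the law of
$L^{-1}\sum_xW_x(v_x)$. Our set of vectors is $2^{-1/2}$ times the set in
Fact~1, so Brownian scaling gives
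$B(L)\sim2^{-1/4}\gamma\log^{3/4}L=2^{1/4}\ell_L$. Monotonicity of $B$ extends
this to all $n$.

\emph{Lattice paths.}
Let $\mathcal P_s\subseteq\cL_{2s}$ consist of the functions with slope $\pm1$
on each of $2s$ equal intervals. Divide the tilted square
$\{|y|\le\Lambda(t)\}$ into $s^2$ equal squares, each of area $1/(2s^2)$. The
sets of cells below the paths $h\in\mathcal P_s$ are exactly the upper sets of a
copy of $[s]^2$. Such a set has noise $W(h)-W(-\Lambda)$. Therefore
$G(s)=\sqrt2\,s\,\E\max_{\mathcal P_s}W$.

Given $h\in\cL_{2s}$, put $a_i=2s\,h(i/(2s))$ and
$b_i=2\lfloor(a_i+i)/2\rfloor-i$. The increments of $(a_i+i)/2$ lie in $[0,1]$,
so those of $b_i$ are $\pm1$. Also $b_0=b_{2s}=0$. The values $b_i/(2s)$ thus
define a member of $\mathcal P_s$ within uniform distance $2/s$ of $h$. Apply
Lemma~\ref{lem:near} with $N=2s$.
\end{proof}

\subsubsection{From bounded energy to bounded slope}

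For $A\ge0$ define
\[
F(A,L)=\E\sup_{h\in\cL_L}\Bigl\{W(h)+A\int_0^1\sqrt{1-h'^2}\Bigr\}.
\]
This function is nondecreasing in both arguments and $1$-Lipschitz in $A$.

\begin{lemma}[Two-scale recursion]\label{lem:rec}
For $n,L\ge2$, $S(nL)=F(S(n),L)+O(\sqrt{\log(nL)})$.
\end{lemma}

\begin{proof}
The members of $\cL_{nL}$ are exactly the functions built as follows. Take
$h\in\cL_L$ with a subdivision into $L$ linear pieces, and replace each piece by
a $1$-Lipschitz function with the same endpoints and at most $n$ pieces.

Consider a piece that starts at $(t_0,y_0)$ and has horizontal length $d$ and
slope $v$. The linear part of
\[
\theta(t,y)=\bigl(t_0+d(t+vy),\ y_0+d(vt+y)\bigr)
\]
multiplies the vectors $(1,\pm1)$ by $d(1\pm v)$. If $|v|<1$, then $\theta$ maps
the graphs of $\cL_n$ bijectively onto the admissible replacements. So the
largest gain in $W$ from replacing this piece is the quantity $X(\theta)$ of
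Lemma~\ref{lem:unif}, with $\mathcal K=\cL_n$. Moreover
$|\det\theta|^{1/2}=d\sqrt{1-v^2}$. If $|v|=1$, the piece cannot be changed, and
both the gain and the determinant vanish.

Apply Lemma~\ref{lem:unif} with $N=nL$ and sum over the pieces. For every $h$
and every subdivision, the largest total gain is within $2Z$ of
$S(n)\int\sqrt{1-h'^2}$. Take suprema and expectations.
\end{proof}

The next lemma is a variant of Riesz's rising-sun construction.

\begin{lemma}[Slope truncation]\label{lem:trunc}
Let $h\in\cD_L$ satisfy $\int h'^2\le r<\lambda^2\le1$, where $\lambda>0$. There
are fewer than $L$ disjoint open intervals, of total length at most
$r/\lambda^2$, with the following property. Replacing $h$ by its chord on each
of them gives $\tilde h\in\cL_{2L}$ with $|\tilde h'|\le\lambda$ and
$\int\tilde h'^2\le r$.
\end{lemma}

\begin{proof}
Put $\phi(t)=\int_0^t(h'^2-\lambda^2)$ and
$\chi(t)=\max\{\phi(1),\min_{[0,t]}\phi\}$. The function $\chi$ is continuous
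and nonincreasing. Since $\phi(1)<0$, it agrees with $\phi$ at $0$ and at $1$.

Where $\chi<\phi$, the running minimum is locally constant. Where $\chi>\phi$,
we have $\chi=\phi(1)$ locally. So $\chi$ is constant on each component $I$ of
$\{\chi\ne\phi\}$, and hence $\int_Ih'^2=\lambda^2|I|$. This bounds the total
length of the components. By Cauchy--Schwarz, it also bounds the absolute slope
of each chord by $\lambda$. Outside the components, $\phi'=\chi'\le0$ almost
everywhere, so $|h'|\le\lambda$ there.

Each component contains a breakpoint of $h$. Otherwise $\phi$ would be affine on
it, hence constant and equal to $\chi$. So there are fewer than $L$ components,
and each replacement adds at most one to the number of breakpoints. Replacing a
function by its chord does not increase its energy.
\end{proof}

\begin{lemma}[Linearization]\label{lem:lin}
Let $A>0$, $L\ge2$ and $r=(B(L)/(2A))^{4/3}$. Then
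\begin{align*}
F(A,L)&\le A+\tfrac32Ar+C\sqrt{\log L},\\
F(A,2L)&\ge A+\tfrac32Ar\,(1-2r^{3/7})-C\sqrt{\log L}\qquad\text{if }r<1 .
\end{align*}
\end{lemma}

\begin{proof}
Write $B=B(L)>0$, and note that $Br^{1/4}=2Ar$. Take $Z$ from
Lemma~\ref{lem:unif} with $\mathcal K=\cD_L$ and $N=L$.

\emph{A local bound.}
Let $h\in\cD_L$, let $I=[t_0,t_1]\subseteq[0,1]$, and put $r_I=\int_Ih'^2$.
Subtracting the chord from $h|_I$ does not increase its energy. So the graph of
$h|_I$ is the image of the graph of a member of $\cD_L$ under
\[
(t,y)\mapsto\Bigl(t_0+|I|t,\ h(t_0)+(h(t_1)-h(t_0))t+\sqrt{|I|r_I}\;y\Bigr).
\]
This map has determinant $|I|^{3/2}r_I^{1/2}$. Therefore
\begin{equation}\label{eq:local}
W(h|_I)-W(\text{chord of }h\text{ on }I)\le(B+Z)|I|^{3/4}r_I^{1/4}+Z/L .
\end{equation}

\emph{Upper bound.}
Let $h\in\cL_L$ and $\rho=\int h'^2$. By \eqref{eq:local} with $I=[0,1]$ and the
inequality $\sqrt{1-x}\le1-x/2$,
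\[
W(h)+A\int\sqrt{1-h'^2}\le A+B\rho^{1/4}-A\rho/2+2Z .
\]
Over $\rho\ge0$, the expression $B\rho^{1/4}-A\rho/2$ is largest at $\rho=r$,
where it equals $\frac32Ar$.

\emph{Lower bound.}
Apply Lemma~\ref{lem:unif} to $\theta(t,y)=(t,\sqrt r\,y)$. It shows that the
supremum of $W(h)$ over $h\in\cD_L$ with $\int h'^2\le r$ is at least $2Ar-2Z$.
For any such $h$, apply Lemma~\ref{lem:trunc} with $\lambda^2=r^{3/7}$. The
intervals have total length at most $r^{4/7}$. Summing \eqref{eq:local} over
them and using H\"older's inequality gives
\[
W(h)-W(\tilde h)\le(B+Z)\,r^{3/7}r^{1/4}+Z\le2Ar\cdot r^{3/7}+2Z .
\]
Since $\sqrt{1-x}\ge1-x(1+x)/2$ on $[0,1]$, we also have
$\int\sqrt{1-\tilde h'^2}\ge1-r(1+r^{3/7})/2$. Together these give
$F(A,2L)\ge A+\frac32Ar-\frac52Ar\cdot r^{3/7}-4\E Z$.
\end{proof}

\begin{lemma}[Curves of bounded slope]\label{lem:S}
$S(n)\sim\ell_n$.
\end{lemma}

\begin{proof}
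Fix $x>0$ and take $A=x\ell_L$ in Lemma~\ref{lem:lin}. For the lower bound, use
that lemma with $\lfloor L/2\rfloor$ in place of $L$. In both cases
Lemma~\ref{lem:discrete} gives $r\to\frac12x^{-4/3}$ as $L\to\infty$. Hence
\begin{align}
\limsup_{L\to\infty}F(x\ell_L,L)/\ell_L&\le x+\tfrac34x^{-1/3}&&(x>0),
\label{eq:up}\\
\liminf_{L\to\infty}F(x\ell_L,L)/\ell_L&\ge x+\tfrac34x^{-1/3}(1-2x^{-4/7})
&&(x\ge1).\label{eq:down}
\end{align}
Let $c_-$ and $c_+$ be the lower and upper limits of $S(n)/\ell_n$. Since
$S\le B$, we have $c_+<\infty$. Since $S(L)\ge F(A,L)-A$, inequality
\eqref{eq:down} with a large $x$ gives $c_->0$.

Fix an integer $j\ge1$. Because $S$ is monotone and $\log(L+1)\sim\log L$, the
lower and upper limits of $S(L^j)/\ell_L$ are $j^{3/4}c_-$ and $j^{3/4}c_+$.
Lemma~\ref{lem:rec} gives $S(L^{j+1})=F(S(L^j),L)+o(\ell_L)$. As $F$ is monotone
and Lipschitz in $A$, inequalities \eqref{eq:up} and \eqref{eq:down} yield, for
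all large $j$,
\begin{align*}
\bigl((j+1)^{3/4}-j^{3/4}\bigr)c_+&\le\tfrac34j^{-1/4}c_+^{-1/3},\\
\bigl((j+1)^{3/4}-j^{3/4}\bigr)c_-&\ge\tfrac34j^{-1/4}c_-^{-1/3}
\bigl(1-2j^{-3/7}c_-^{-4/7}\bigr).
\end{align*}
Multiply by $j^{1/4}$ and let $j\to\infty$. This gives $c_+\le1\le c_-$.
\end{proof}

\subsubsection{Complete proof of the staircase asymptotics}

\begin{proof}[Proof of Proposition~\ref{prop:stair}]
Lemmas~\ref{lem:discrete} and~\ref{lem:S} give $G(s)\sim\gamma s\log^{3/4}s$.
Now fix $u\in(0,1)$, and put $\nu=\sqrt{u(1-u)}$ and $b=\lceil\log^2s\rceil$. By
monotonicity of $G_u$, it suffices to estimate $G_u(nb)$ for
$n\in\{\lfloor s/b\rfloor,\lceil s/b\rceil\}$.

\emph{Step 1. Blocks.}
Divide $[nb]^2$ into $b\times b$ blocks. Let $\zeta$ be the total weight of a
block divided by $b\nu$. An upper set of the block grid $[n]^2$ gives an upper
set of $[nb]^2$. Conversely, the blocks contained in an upper set $U$ form an
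upper set of $[n]^2$. If $U$ meets block $(i,i')$, then it contains every later
block on the same diagonal. So fewer than $2n$ blocks are partly covered, and
\[
0\le G_u(nb)-b\nu\,G_\zeta(n)\le2n\,\E\max_QM_Q
\le2n\bigl(G_u(b)+b\sqrt{\log n}\,\bigr).
\]
Here $Q$ ranges over the $n^2$ blocks. The last step holds because each $M_Q$ is
sub-Gaussian with variance proxy $b^2/4$, by bounded differences. Since
$G_u(b)\le2G(b)=O(b\log^{3/4}b)$, the right side is $O(s\sqrt{\log s})$.

\emph{Step 2. Gaussian coupling.}
Fix $\varepsilon\in(0,1)$. Couple $\zeta$ with a standard normal $Y$ by
quantiles, and put $\Delta=\zeta-Y$. The variable $\zeta$ has $b^2$ summands,
and $\sqrt{\log s}=o(b^{1/3})$. So Fact~2 applies up to $4\sqrt{\log s}$. The
ratio $\Pr(Y>x+\varepsilon)/\Pr(Y>x)$ is bounded away from one on $x\ge-1$.
Hence, for large $s$ and $0\le x\le3\sqrt{\log s}$,
\[
\Pr(\pm\zeta>x+\varepsilon)<\Pr(Y>x)<\Pr(\pm\zeta>x-\varepsilon).
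\]
It follows that $|\Delta|\le\varepsilon$ outside the event
$\mathcal E=\{|Y|>3\sqrt{\log s}\}$, whose probability is at most $s^{-4}$.

Write $\Delta=\Delta_1+\Delta_2$, where $\Delta_1$ and $\Delta_2$ are the
centered versions of $\Delta\1_{\mathcal E^c}$ and $\Delta\1_{\mathcal E}$. Then
$|\Delta_1|\le2\varepsilon$ and
$\E|\Delta_2|\le2\|\Delta\|_2\,s^{-2}\le4s^{-2}$. Use independent copies of this
coupling on the $n^2\le s^2$ blocks. Subadditivity of the maximum and
Lemma~\ref{lem:basic}(iii) give
\[
|G_\zeta(n)-G(n)|\le\max\{G_\Delta(n),G_{-\Delta}(n)\}\le4\varepsilon G(n)+4 .
\]
Here $\varepsilon$ is arbitrary, $nb\sim s$ and $\log n\sim\log s$. With Step~1,
this proves $G_u(s)\sim\nu\gamma s\log^{3/4}s$.

\emph{Step 3. Averaging over levels.}
Let $\min(k,s)\to\infty$. Fix $v\in(0,1)$ and put $u=u_{\lceil kv\rceil}$, so
that $u\to v$. Lemma~\ref{lem:basic}(ii) gives
\[
G_u(s)\le\max\Bigl\{\frac uv,\frac{1-u}{1-v}\Bigr\}G_v(s),
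\]
and the same inequality with $u$ and $v$ exchanged. So
$G_u(s)/G(s)\to\sqrt{v(1-v)}$. This ratio is at most $2$ by
Lemma~\ref{lem:basic}(iii). By dominated convergence,
\[
\frac{\bar G_k(s)}{G(s)}=\int_0^1\frac{G_{u_{\lceil kv\rceil}}(s)}{G(s)}\,dv
\longrightarrow\int_0^1\sqrt{v(1-v)}\,dv=\frac\pi8 .\qedhere
\]
\end{proof}

\end{document}
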